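# In-Context or In-Weight Learning? A Sharp Task-Diversity Threshold from Model Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer pretrained on a finite pool of regression tasks may store those tasks in its weights, or it may learn an algorithm that works on new ones. Experiments show a switch between the two as the pool grows. We locate this switch for optimally trained models of limited capacity, in $d$-dimensional Gaussian linear regression with mean and uncertainty prediction. First, we determine the best training loss that any $B$-bit model can reach on $N$ tasks, and show that Transformers with a learned binary memory reach it. Second, we identify a threshold $N^*\sim c\,B/\sqrt{d\log B}$ with an explicit constant $c$. For $N>N^*$, every near-optimal model memorizes about $N^*$ tasks and gains essentially nothing on the others. Third, above the threshold every near-minimizer of the training loss reproduces the Bayes-optimal mean and variance on new tasks. Below it, there is a near-minimizer that ignores the context of a new task at almost all positions. The threshold holds for $\log^4d\ll\log N\ll d/\log^7d$. The main tool is a data processing inequality that charges exactly $\log N$ nats for recognizing a stored task.

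## 1 Introduction

Pretrained Transformers can solve a new regression problem from the examples in their prompt (Garg et al., 2022). This ability, in-context learning (ICL), depends on the number $N$ of distinct pretraining tasks. Raventós et al. (2023) found that a model trained on a small pool retrieves stored tasks, while a model trained on a large pool behaves like ridge regression. Liu et al. (2024) observed a similar dependence for uncertainty prediction. They asked whether minimizing the pretraining loss yields ICL or in-weight learning (IWL).

The training loss by itself favors IWL, since a predictor that knows the pool beats ridge regression on the pool. Limited capacity has often been proposed as one reason why ICL appears anyway (Raventós et al., 2023; Carroll et al., 2025; Gibson et al., 2026). We turn this explanation into a theorem with a sharp constant. We make three contributions:

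- We find the optimal tradeoff between capacity and training loss (Theorem 3.2). The converse holds for every architecture and training algorithm, and a Transformer attains it.

- We describe all near-optimal models (Theorem 3.3). They do not spread scarce capacity evenly. Each task is either memorized at a critical rate of order $\sqrt{d\log N}$ or left essentially unmemorized.

- We prove that near-optimality forces Bayes-optimal behavior on new tasks when the capacity is too small to give every task this rate, and does not force it otherwise (Theorem 4.1).

Further literature is reviewed in Appendix A.

## 2 Problem Setup

A task is a vector $w\sim\gamma:=\mathcal N(0,I_d)$. It generates a sequence $Z=(X,Y)$ of $T$ independent examples
$$x_t\sim\mathcal N(0,I_d/d),\qquad y_t\mid x_t,w\sim\mathcal N(w^\top x_t,\sigma^2),$$
where $X\in\mathbb R^{T\times d}$ has rows $x_t^\top$. The noise level $\sigma>0$ and the ratio $T/d>1$ are fixed, and $d\to\infty$. Logarithms are natural. Constants $c,C>0$ depend only on $\sigma$, $T/d$ and the constants in the hypotheses at hand.

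A *predictor* $q$ maps each history $H_t=(x_1,y_1,\dots,x_t)$ to a mean $\hat y_t$ and an uncertainty $\hat\sigma_t>0$. As in Liu et al. (2024), its loss is
$$\ell((\hat y,\hat\sigma),y)=\log\hat\sigma+\frac{(y-\hat y)^2}{2\hat\sigma^2}.$$
We write $q(Y|X)=\prod_t\mathcal N(y_t;\hat y_t,\hat\sigma_t^2)$.

**Definition 2.1 (Bayes-optimal predictor).** The predictor $q^*$ outputs the conditional mean $y_t^*$ and standard deviation $\sigma_t^*$ of $y_t$ given $H_t$ when $w\sim\gamma$. Its mean is ridge regression. The *regret* of $q$ on a sequence and its *gain* on a task are
$$\mathrm{Reg}_q(Z)=\sum_{t=1}^T\big[\ell(q(H_t),y_t)-\ell(q^*(H_t),y_t)\big]=\log\frac{q^*(Y|X)}{q(Y|X)},\qquad g_q(w)=-\mathbb E[\mathrm{Reg}_q\mid w].$$

Pretraining uses a pool $w_1,\dots,w_N$ drawn independently from $\gamma$. In the experiments of Raventós et al. and Liu et al., every batch consists of fresh sequences from the pool. Minimizing the expected loss of such a batch is the same as maximizing the *training gain*
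$$\hat g(q)=\frac1N\sum_{i=1}^Ng_q(w_i).$$

**Definition 2.2 (Capacity).** A class of predictors, fixed before the pool is drawn, has *capacity $B$* if it has at most $2^Be^{N/2}$ members.

Every architecture with $B$ bits of weights has capacity $B$. The factor $e^{N/2}$ allows a negligible overhead. We write $\mathcal T_B$ for the class of softmax Transformers with $B$ trainable bits stored in memory tokens and $\mathrm{poly}(d)$ other trainable weights (Appendix B). Throughout,
$$b=\frac{B\log2}{N},\qquad\kappa=\log N,\qquad\varepsilon=\Big(\frac{\log d}{\kappa}\Big)^{1/3}+\Big(\frac\kappa d\Big)^{1/7}.$$
Thus $b$ is the capacity per task in nats. We always assume $\varepsilon\le\varepsilon_0$ for a small constant $\varepsilon_0$. This amounts to $d^C\le N\le e^{cd}$, and it ensures that $\mathcal T_B$ has capacity $B$.

### 2.1 Motivation for the capacity constraint

Two simple counts suggest different thresholds. A task has $d$ coordinates, so the pool stops fitting in the model at around $N=B/d$. A union bound over the class guarantees generalization once $N\gg B$.

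Both counts miss a tradeoff. A model may store a task coarsely, and additional bits have diminishing returns, which favors storing many tasks. But the model must recognize a task from the prompt before using what it stored. Recognition has a fixed cost per task, which favors storing few. The threshold is where these effects balance.

## 3 In-Weight Learning on the Training Tasks

Let $s$ be a uniformly chosen eigenvalue of the random matrix $X^\top X$, and put
$$\rho=\frac{s}{s+\sigma^2},\qquad\eta=\mathbb E\rho,\qquad\zeta=\mathbb E[\rho(1-\rho)].$$
The numbers $\eta$ and $\zeta$ converge to Marchenko–Pastur integrals in $(0,1)$. Define
$$\phi_t(R)=-\frac d2\log\big(1-t+te^{-2R/d}\big),\qquad\phi(R)=\mathbb E\,\phi_\rho(R),\qquad\psi(b)=\phi(b+\kappa)-\kappa.$$

Here $\phi(R)$ is the gain from knowing $R$ nats about the task. The pool is unordered, so $b$ nats of storage per task can convey $b+\kappa$ nats about each one. Recognizing the task then costs $\kappa$. This explains the form of $\psi$.

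**Proposition 3.1 (Critical rate).** *The ratio $\psi(b)/b$ has a unique maximizer on $(0,\infty)$, namely*
$$b^*=\Big(1+O\big(\sqrt{\kappa/d}\big)\Big)\sqrt{\frac{1-\eta}{\zeta}\,d\log N}.$$

Set
$$\bar b=\max\{b,b^*\},\qquad\Psi(b)=\frac b{\bar b}\,\psi(\bar b).$$
The function $\Psi$ is the least concave majorant of $\max\{\psi,0\}$. It corresponds to storing a fraction $b/\bar b$ of the tasks at rate $\bar b$.

**Theorem 3.2 (Capacity law).** *For any $B\ge0$, each of the following holds with probability $1-o(1)$ over the pool.*

*(a) For any given class $\mathcal Q$ of capacity $B$, $\ \max_{q\in\mathcal Q}\hat g(q)\le\Psi(b)+C\varepsilon\kappa$.*

*(b) For Transformers, $\ \max_{q\in\mathcal T_B}\hat g(q)\ge\Psi(b)-C\varepsilon\kappa$.*

The error is small enough to determine the structure of the optimizers.

**Theorem 3.3 (Memorization of a subset).** *Suppose that $\varepsilon\to0$, $b=O(b^*)$ and $\Delta=o(\kappa)$. Let $\mathcal Q$ have capacity $B$. With probability $1-o(1)$, for every $q\in\mathcal Q$ with $\hat g(q)\ge\Psi(b)-\Delta$ there is a set $I\subset[N]$ such that, uniformly in $q$,*
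$$\frac{|I|}N=\min\Big\{1,\frac b{b^*}\Big\}+o(1),\qquad\frac1N\sum_{i=1}^N\big|g_q(w_i)-\eta\bar b\,\mathbb 1\{i\in I\}\big|=o(\bar b).$$

The tasks split into two groups even though all are equally frequent.

**Proof sketch.** If the class achieves a given gain on most pools, then one predictor achieves it on about a $2^{-B}$ fraction of them. Averaging those pools gives a measure $\nu$ with $D_{\rm kl}(\nu\|\gamma)\le b+1$. The entropy power inequality then bounds the gain by about $\phi(b)$, a curve with no threshold.

To go further, we use the fact that no direction is strongly aligned with many tasks of a random pool. We show that this forces a deficit of $\log N$ in the logarithmic Sobolev inequality on the part of $\nu$ that is recognized (Lemma D.3). We apply this at a low signal-to-noise ratio and use the entropy power inequality from there on (Lemma D.4). The matching Transformer keeps quantized tasks in a hash table and retrieves them with one attention head.

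**Comparison with previous results.** The generalization bound of Liu et al. (2024) treats the model size as a constant. Its concentration step is conditional on the sampled tasks, so that step does not address the passage from the pool to new tasks. Wu et al. (2024) and Lu et al. (2025) analyze the number of tasks needed by one linear attention layer, and Lu et al. find a transition at $N\asymp d$. That model cannot represent retrieval from the pool. Turnbull and Simon (2026) and Cagnetta and Christensen (2026) explain how a limited number of training sequences delays memorization. Our threshold persists with unlimited sequences, and our converse assumes nothing about the form of the predictor. To our knowledge, no sharp capacity threshold was known. Theorem 3.3 agrees qualitatively with Gibson et al. (2026), whose Transformers memorize only a subset of a large pool of Markov chains.

## 4 In-Context Learning on New Tasks

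Define the task-diversity threshold $N^*$ by
$$N^*\sqrt{\log N^*}=B\log2\,\sqrt{\frac{\zeta}{(1-\eta)\,d}}.$$
Up to a factor $1+o(1)$, this is the pool size at which $b=b^*$. When $\log B\gg\log d$,
$$N^*\sim\log2\,\sqrt{\frac{\zeta}{1-\eta}}\cdot\frac{B}{\sqrt{d\log B}}.$$
We compare both outputs of a predictor with those of $q^*$ through the Bhattacharyya distance
$$\mathsf d_t=\frac{(\hat y_t-y_t^*)^2}{4(\hat\sigma_t^2+\sigma_t^{*2})}+\frac12\log\frac{\hat\sigma_t^2+\sigma_t^{*2}}{2\hat\sigma_t\sigma_t^*}.$$

**Theorem 4.1 (Sharp threshold).** *Suppose that $\log^4d\ll\log N\ll d/\log^7d$. Fix $\delta\in(0,1)$ and a tolerance $\Delta$ with $\varepsilon\kappa\ll\Delta\ll\kappa/\log d$. Call $q\in\mathcal T_B$ a near-minimizer if $\hat g(q)\ge\max_{\mathcal T_B}\hat g-\Delta$. With probability $1-o(1)$ over the pool:*

*(a) If $N\ge(1+\delta)N^*$, then every near-minimizer, including every exact minimizer of the training loss, learns in context. On a sequence from a new task $w\sim\gamma$, with probability $1-o(1)$,*
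$$\mathrm{Reg}_q(Z)\le\frac{\log N}{\log d}\qquad\text{and}\qquad\sum_{t=1}^T\mathsf d_t\le\frac{\log N}{\log d}=o(T).$$
*The same holds in any class of capacity $B$ for every $q$ with $\hat g(q)\ge\Psi(b)-2\Delta$.*

*(b) If $N\le(1-\delta)N^*$, then some near-minimizer does not learn in context. On a new task, with probability $1-o(1)$, its output is $(0,\sqrt{1+\sigma^2})+o(1)$ at all but the first $o(T)$ positions. Its expected regret is at least $cT$.*

**Proof sketch.** Above the threshold, a constant fraction of the pool is unmemorized. The difficulty is that a model might still tell these tasks apart from new ones without predicting them better. We show that a near-optimal model holds only $O(\log N/\log d)$ nats about many of them. At that information level, any test on the noisy prompt is close to a low-degree polynomial of the task. Such polynomials cannot distinguish the pool from $\gamma$. A failure on new tasks would therefore appear in the training loss. Below the threshold, almost every task is stored, so the loss barely depends on what the model does when retrieval finds nothing.

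**Extension to other training algorithms.** With slightly less capacity, optimality is not needed. In the same range of $N$, suppose that $b\le c\log N/\log d$. Then any model from a class of capacity $B$ with $\hat g(q)\ge-o(T)$ has regret $o(T)$ on a new task, in probability (Remark C.1).

## 5 Conclusion and Limitations

For optimal models of in-context linear regression, one critical rate $b^*$ determines the training loss, the number of memorized tasks, and the pool size at which ICL is forced.

The results have four limitations. First, they concern near-global minimizers of the summed loss. Gradient descent may show other thresholds. Second, the converse covers every architecture, but attainment uses memory tokens. A dense network that uses its bits less efficiently need not reach $\Psi$. Third, below the threshold we show that near-optimality does not imply ICL. We do not claim that all minimizers fail. Fourth, the noise level is known, and Theorem 4.1 needs $N$ to be at least quasi-polynomial in $d$, although Theorem 3.2 also covers polynomial $N$.

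## A Related Works

**Memorization and Generalization in ICL.** Nguyen and Reddy (2025) attribute the transition in their model to the learning speeds of competing circuits. Carroll et al. (2025) and Wurgaft et al. (2025) describe a tradeoff between loss and complexity for two given predictors, one memorizing and one generalizing. Gibson et al. (2026) give evidence for both a kinetic threshold and a representational one. We study the second kind and optimize over all predictors.

**Information Theory of Memorization.** The curve $\phi$ is a Gaussian information bottleneck curve (Chechik et al., 2005). The saving of $\log N$ per element for unordered data is classical (Varshney and Goyal, 2006). Westover and O'Sullivan (2008) and Tuncel (2009) study the storage needed when the decoder is required to identify the stored item. Our predictors have no such requirement, and the main work is to show that they pay for identification anyway. Feldman et al. (2025) derive lower bounds on memorization from strong data processing inequalities. Guo and Li (2026) give a rate-distortion theorem for membership testing.

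**Functional Inequalities.** Our use of the Föllmer process follows Lehec (2013) and Eldan et al. (2020). The latter bound the logarithmic Sobolev deficit of a Gaussian mixture from above by its mixing entropy. Lemma D.3 is a lower bound for measures that resemble a random sample. Its auxiliary variable is inspired by the common-randomness converse of Ahlswede and Csiszár (1998).

## B Transformer Model

We use the layers of Liu et al. (2024). On a matrix $S$ whose columns are tokens,
$$\mathtt{MHA}(S)=S+\sum_jW_V^jS\,\mathtt{softmax}\big((W_K^jS)^\top W_Q^jS\big),\qquad\mathtt{MLP}(S)=S+A_2\,\mathtt{ReLU}(A_1S).$$
A linear readout of the last token gives $\hat y$. A second readout, followed by a softplus, gives $\hat\sigma$.

The history $H_t$ is preceded by learned memory tokens, in the spirit of Sukhbaatar et al. (2019). These are the rows of a binary table with at most $B$ entries, $2^d$ rows and $d^2$ columns. Every token also carries a constant $1$, its type, and the binary digits of its position within the memory or the prompt. Tokens are padded with zeros.

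The class $\mathcal T_B$ contains all such models whose depth, width, number of heads and bits per weight are at most $d^{C_0}$, for a sufficiently large constant $C_0$. Hence $|\mathcal T_B|\le2^B\exp(d^C)\le2^Be^{N/2}$ when $\varepsilon_0$ is small.

**Further notation.** Let $\nu$ be a probability measure with bounded density relative to $\gamma$. Let $P_\nu$ be the law of $Z$ when $w\sim\nu$, and put
$$D(\nu)=D_{\rm kl}(\nu\|\gamma),\quad G(\nu)=D_{\rm kl}(P_\nu\|P_\gamma),\quad m(\nu)=\int|w|^2d\nu-d,\quad\iota=\log\frac{d\nu}{d\gamma}.$$
The channel $w\mapsto\sqrt t\,w+\sqrt{1-t}\,\mathsf g$, with independent $\mathsf g\sim\gamma$, acts on measures as $\nu O_t$ and on functions as $O_tf$. We put $F_\nu(t)=D(\nu O_t)$. Differential entropy is written $\mathrm{Ent}$.

If $Q$ is the law of $Z$ with conditional density $q(Y|X)$, then
$$\int g_q\,d\nu=G(\nu)-D_{\rm kl}(P_\nu\|Q)\le G(\nu).\tag{1}$$

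## C Proofs of the Results in the Main Paper

### C.1 Proof of Proposition 3.1

We have $\phi_t'(0)=t$ and $\phi_t''=-\frac2d\phi_t'(1-\phi_t')$. It follows that
$$0<-\phi''\le\frac1{2d},\qquad-\phi''\ge\frac cd\ \text{ on }[0,2d],\qquad-\phi''(R)=\frac{2\zeta}d\big(1+O(R/d)\big).\tag2$$
Put $\Gamma(R)=\phi(R)-R\phi'(R)=-\int_0^Rs\phi''(s)\,ds$. With $R=b+\kappa$,
$$\psi(b)-b\psi'(b)=\Gamma(R)-(1-\phi'(R))\kappa.$$
The left side is strictly increasing in $b$ and negative at $b=0$. The right side equals
$$(1+O(R/d))\,\zeta R^2/d-(1+O(R/d))(1-\eta)\kappa.$$
So there is a unique zero $b^*$, it has the stated size, and it maximizes $\psi(b)/b$. ∎

The remaining proofs use the parameters
$$\bar R=\bar b+\kappa,\quad\lambda=\phi'(\bar R),\quad\Lambda=\psi(\bar b)-\lambda\bar b,\quad R_0=\min\{\bar R,d\},\quad L=\varepsilon R_0.$$
The argument above shows that $\Lambda\ge0$, with equality when $b\le b^*$. It also gives
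$$\Psi(b)=\lambda b+\Lambda,\quad\Lambda+(1-\lambda)\kappa=\Gamma(\bar R)\ge\frac{cR_0^2}d,\quad0<\eta-\lambda\le\frac{R_0}d,\quad R_0\ge c\sqrt{d\kappa}.\tag3$$
By (2),
$$\eta b-C\kappa\le\Psi(b)\le\eta b\qquad\text{when }b=O(b^*).\tag4$$

### C.2 Proof of Theorem 3.2

**Part (a).** Suppose that some $q$ has $\hat g(q)>\Psi(b)+C_1\varepsilon\kappa$ with probability not tending to zero. Lemma D.1 and (1) give a typical $\nu$ with $D(\nu)\le b+1$ and $G(\nu)>\Psi(b)+C_1\varepsilon\kappa$. Lemma D.4 and (3) give $G(\nu)\le\Psi(b)+C\varepsilon\kappa$. This is a contradiction for large $C_1$.

**Part (b).** If $b<1$, then $\Psi(b)\le1$, and the implementation of $q^*$ below with an empty table suffices. Also $\Psi(\infty)-\Psi(d\log d)\le1$. So assume $1\le b\le d\log d$.

*The table.* Put
$$\alpha=b/\bar b\ge1/d,\qquad n=\lfloor\bar b/\log2\rfloor,\qquad M_0=\lfloor\alpha N/d^8\rfloor,\qquad M=d^8M_0.$$
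The table has $M_0$ buckets, each with $d^8$ rows of $n$ bits. It uses $Mn\le B$ bits. A row's bucket number and contents together index one of $M_02^n$ unit vectors, called codewords. Let
$$R_1=\bar R-23\log d,\qquad u=1-e^{-2R_1/d}\ge c\sqrt{\kappa/d}.$$
Lemma D.7 stores each of the first $M$ tasks, apart from an expected fraction $O(d^{-4})$, as a codeword $\theta_i$ with
$$\langle\theta_i,w_i\rangle\ge\sqrt u\,|w_i|.\tag5$$

*The predictor.* Put $\varrho=\sqrt{u/(1+\sigma^2)}$, $\varrho_j=(1-j\varepsilon)\varrho$ and $\mathsf i(x)=-\frac12\log(1-x^2)$. Let
$$n_0=1+\Big\lceil\frac{\kappa+5\log d}{\mathsf i(\varrho_4)}\Big\rceil.$$
Then $n_0\asymp\kappa/u$, $c\kappa\le n_0\le C\sqrt{d\kappa}$, and $n_0\,\mathsf i(\varrho)\le(1+C\varepsilon)\kappa$. Write $(X_0,Y_0)$ for the first $n_0$ examples, and let
$$\mathrm{corr}(\theta)=\frac{\langle X_0\theta,Y_0\rangle}{|X_0\theta|\,|Y_0|}.$$

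Up to time $n_0$ the predictor follows $q^*$. It then looks for a row whose codeword has $|\mathrm{corr}(\theta)|>\varrho_2$. If it finds one, it uses the Bayes predictor $q_a$ for the prior $\mathcal N(a,(1-u)I_d)$, where $a=\sqrt{ud}\,\theta$. Otherwise it uses a *default*, which here is $q^*$.

*The ideal gain.* Define the ideal behavior after time $n_0$ to be $q_{a_i}$ on tasks $i\le M$, and $q^*$ on the others. For this accounting only, set $\theta_i=w_i/|w_i|$ when a task $i\le M$ was not stored.

On the first $t$ examples put $\Sigma_u=\sigma^2I+(1-u)XX^\top$. Then
$$\log\frac{q_a}{q^*}=\frac12\log\frac{\det\Sigma_0}{\det\Sigma_u}+\frac12Y^\top\Sigma_0^{-1}Y-\frac12(Y-Xa)^\top\Sigma_u^{-1}(Y-Xa).$$
By rotation invariance, $\mathbb E[X^\top\Sigma_u^{-1}X]=k_{t,u}I_d$, where $k_{t,u}\in[0,C]$ is nondecreasing in $t$. Given $(w,a)$, the log-ratio therefore has mean
$$\mathcal I_t+\tfrac12k_{t,0}(|w|^2-d)-\tfrac12k_{t,u}\big(|w-a|^2-(1-u)d\big),\qquad\mathcal I_t=\tfrac12\mathbb E\log\frac{\det\Sigma_0}{\det\Sigma_u}.$$

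Here $\mathcal I_T=\phi(R_1)\ge\phi(\bar R)-23\log d$. The function $s\mapsto\log\frac{\sigma^2+s}{\sigma^2+(1-u)s}$ is concave, and the eigenvalues of $X_0X_0^\top$ have mean $1$. Hence $\mathcal I_{n_0}\le n_0\,\mathsf i(\varrho)$. By (5),
$$|w_i-a_i|^2\le(1-u)|w_i|^2+(|w_i|-\sqrt d)^2.$$
Subtracting the means at $t=T$ and $t=n_0$, the ideal gain on task $i\le M$ is at least
$$\psi(\bar b)-C\varepsilon\kappa+k'(|w_i|^2-d)-C(|w_i|-\sqrt d)^2,$$
where $k'$ is deterministic and $|k'|\le C$. The average of the last two terms has expected absolute value $O(1)$. Since $M/N\ge\alpha-d^{-4}$ and $\psi\le Cd$, the ideal training gain is at least $\Psi(b)-C\varepsilon\kappa$ with probability $1-o(1)$.

*The actual gain.* Draw the pool, a uniform task index and a sequence. By Lemmas D.7–D.9, a Transformer matches the ideal outputs to within $d^{-10}$, outside an event of probability $O(d^{-4})$. The summed losses of the Transformer and of the ideal predictor both have $L^2$ norm $O(d^2)$. By Cauchy–Schwarz, the two training gains differ by $O(1)$ in $L^1$. Since $\varepsilon\kappa\to\infty$, Markov's inequality finishes the proof. ∎

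### C.3 Proof of Theorem 3.3

Fix $\delta'>0$. Suppose that, with probability not tending to zero, some $q$ has $\hat g(q)\ge\Psi(b)-\Delta$ and
$$\frac1N\sum_i\min\big\{|g_q(w_i)|,\ |g_q(w_i)-\eta\bar b|\big\}\ge\delta'\bar b.\tag6$$
Lemma D.1 gives $q$ and a typical $\nu$ with $D(\nu)\le b+1$, for which both inequalities hold with $\nu$ in place of the empirical measure.

Let $S=\{g_q>\eta\iota\}$ and $p=\nu(S)$. If $p>0$, apply (1) and the bound $G\le\eta D$ of Lemma D.2 to $\nu(\cdot|S)$. This gives
$$\int(g_q-\eta\iota)_+\,d\nu\le p\log(1/p)\le1.$$
By (4), $\int(\eta\iota-g_q)\,d\nu\le C\kappa$. Hence $\int|g_q-\eta\iota|\,d\nu\le C\kappa=o(\bar b)$. Together with Lemma D.5, this contradicts (6).

So the left side of (6) is $o(\bar b)$, uniformly in $q$. Let $I$ be the set of indices where the second term attains the minimum. Then $\hat g(q)=\eta\bar b|I|/N+o(\bar b)$. By (4) and Theorem 3.2(a), we also have $\hat g(q)=\eta b+O(\kappa)$. This determines $|I|/N$. ∎

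### C.4 Proof of Theorem 4.1

**Part (a).** Let $k=\lfloor\kappa/(2\log(d+1))\rfloor$. The hypotheses imply that $\varepsilon\kappa$, $\Delta$ and $\log d$ are all $o(k)$. They also give $b\le\beta b^*$ for a constant $\beta\in(0,1)$, so $\Lambda=0$.

By Theorem 3.2(b), it suffices to treat predictors with $\hat g(q)\ge\Psi(b)-2\Delta$. Let $E_q=\{\mathrm{Reg}_q>\kappa/\log d\}$ and fix $\delta'>0$. Suppose that, with probability not tending to zero, some such $q$ has $P_\gamma(E_q)\ge\delta'$. Lemma D.1 gives one such $q$ and a typical $\nu$ with
$$D(\nu)\le b+1,\qquad G(\nu)\ge\int g_q\,d\nu\ge\lambda b-o(k).\tag7$$

*Step 1: $P_\nu(E_q)\to0$.* By (1), (7) and Lemma D.4, $D_{\rm kl}(P_\nu\|Q)=o(k)$. Write
$$\mathrm{Reg}_q=\log\frac{dP_\nu}{dQ}+\log\frac{dP_\gamma}{dP_\nu}.$$
Under $P_\nu$, the positive part of the first term has mean at most $o(k)+1$. The second term exceeds $x$ with probability at most $e^{-x}$. Markov's inequality gives the claim.

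*Step 2: many tasks carry little information.* Let $h_0\asymp k$ be as in Lemma D.6, and put $p_0=(1-\beta)/3$. We claim that $\nu(\iota\le h_0)\ge p_0$ for large $d$.

Lemma D.5 gives $\nu(\iota\le9L)\ge1-\beta-o(1)$. If the claim fails, then, since $\nu$ has no atoms, there is a set $S\subset\{h_0<\iota\le9L\}$ of mass exactly $p_0$. Split $S$ into $O(\log d)$ pieces $S\cap\{h/2<\iota\le h\}$, where $h=2^jh_0\le18L\le d$.

Consider a piece of mass at least $1/d$, and let $\mu$ be $\nu$ conditioned on it. Then $h/2\le D(\mu)\le h+\log d$. Take $t=t(h)$ from Lemma D.6. For every set $E$,
$$\mu O_t(E)\le d\,(\gamma(E)+d^{-3}).$$
The density of $\mu O_t$ relative to $\gamma$ is at most $de^h$. By the last display, it exceeds $d^3$ with $\mu O_t$-probability at most $2d^{-2}$. So $F_\mu(t)\le4\log d$, whereas $tD(\mu)\ge ck$. Lemma D.2 gives $\eta D(\mu)-G(\mu)\ge ck$. By (3), $(\eta-\lambda)D(\mu)\le C\varepsilon\kappa$. Therefore
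$$G(\mu)-\lambda D(\mu)\le-ck.$$

A piece of mass $p<1/d$ satisfies $p\,(G-\lambda D)\le p(d+\log(1/p))\le2$. The measure $\nu(\cdot|S^c)\le2\nu$ is spread and has $|m|\le C\sqrt d$. By Lemma D.4, it satisfies $G-\lambda D\le C\varepsilon\kappa$.

Now $G$ is convex. Also, $D(\nu)$ equals the weighted average of $D$ over the parts minus the entropy of the partition. Hence
$$G(\nu)-\lambda D(\nu)\le-c(p_0-o(1))k+C\varepsilon\kappa+C\log d.$$
This contradicts (7) and proves the claim.

*Step 3: $P_\nu(E_q)$ stays positive.* Take $\bar\rho<t_1$ as in Section D.5. Let $E'$ be the intersection of $E_q$ with the event $\frac{1-\bar\rho}{\bar\rho}XX^\top\preceq\sigma^2I$. Then $P_\gamma(E')\ge\delta'/2$.

On that event, $Y$ can be simulated from $w'=\sqrt{\bar\rho}\,w+\sqrt{1-\bar\rho}\,\mathsf g$ by adding independent Gaussian noise to $Xw'/\sqrt{\bar\rho}$. So $\mathbb P(E'|w)=O_{\bar\rho}f(w)$ for some $f:\mathbb R^d\to[0,1]$ with $\int f\,d\gamma\ge\delta'/2$.

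Let $f'=O_{\bar\rho/t_1}f$. Reverse hypercontractivity (Lemma E.5), applied to $f$ and the indicator of $\{f'<c'\}$, gives a constant $c'>0$ with $\gamma(f'<c')\le p_0/2$. Apply Lemma D.6 with $h=h_0$ to this indicator. With Step 2, we obtain
$$P_\nu(E_q)\ge\int_{\{\iota\le h_0\}}O_{t_1}f'\,d\nu\ge c'\big(p_0-p_0/2-d^{-3}\big).$$
This contradicts Step 1 and proves the regret bound.

Finally, $e^{-\mathsf d_t}$ is the integral of the geometric mean of the two predictive densities at time $t$. Successive conditioning under $P_\gamma$ gives
$$\mathbb E\exp\Big(\sum_t\mathsf d_t-\tfrac12\mathrm{Reg}_q\Big)=1.$$
Markov's inequality yields the bound on $\sum_t\mathsf d_t$.

**Part (b).** Now $b\ge b^*$, so $\alpha=1$ in Section C.2. Replace the default by the constant $(0,\sqrt{1+\sigma^2})$. The tasks $i>M$ form a fraction at most $d^{-4}$ of the pool, and we add them to the exceptional event. The training gain is still at least $\Psi(b)-C\varepsilon\kappa$. By Theorem 3.2(a), the model is a near-minimizer.

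A new task is independent of the table. By Lemma D.8 and Markov's inequality, for a $1-o(1)$ fraction of pools the model uses the default after time $n_0=o(T)$ with probability at least $1-d^{-3}$. The constant predictor has expected regret
$$\frac T2\log(1+\sigma^2)-\frac12\mathbb E\log\det(\sigma^2I+XX^\top)\ge cT,$$
by Jensen's inequality and $\mathrm{rank}\,X=d<T$. The first $n_0$ positions and the exceptional event change this by $o(T)$. ∎

**Remark C.1.** If $b+2\le h_0/2$, then $\int\iota_+\,d\nu\le b+2$ gives $\nu(\iota\le h_0)\ge1/2$ directly. If also $\int g_q\,d\nu\ge-o(T)$, then $D_{\rm kl}(P_\nu\|Q)=o(T)$. Steps 1 and 3, applied to $\{\mathrm{Reg}_q>\delta'T\}$, prove the extension stated in Section 4.

## D Proofs of Lemmas

### D.1 From Pools to Measures

Recall that $k=\lfloor\kappa/(2\log(d+1))\rfloor$. Call a probability measure $\nu$ *typical* if:

1. $\nu(|\langle z,w\rangle|>4\sqrt\kappa)\le d/N$ for all $|z|\le1$;
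2. $\int(|w|^2-d)^2\,d\nu\le3d$;
3. $|m(\nu)|\le1$;
4. $|\nu(\pi>0)-\gamma(\pi>0)|\le N^{-1/5}$ for all polynomials $\pi$ of degree at most $k$.

Call $\nu$ *spread* if the first two conditions hold with their right sides doubled.

**Lemma D.1.** *Let $\mathcal Q$ have capacity $B$. Let $\Omega_q$, for $q\in\mathcal Q$, be events about the pool with $\mathbb P(\bigcup_q\Omega_q)\not\to0$. Along a subsequence, there are $q$ and a typical $\nu$ with bounded density and $D(\nu)\le b+1$, such that $\nu$ is a mixture of empirical measures of pools in $\Omega_q$.*

*Proof.* We first check that the empirical measure is typical with probability $1-o(1)$.

By Lemma E.6 and a union bound over $N^d$ choices, every matrix formed from $d$ tasks has norm at most $2\sqrt d+2\sqrt{d\kappa}\le4\sqrt{d\kappa}$. This gives condition 1. Conditions 2 and 3 follow from Chebyshev's inequality. Polynomials of degree at most $k$ form a space of dimension at most $(d+1)^k\le\sqrt N$, so Lemma E.7 gives condition 4.

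Intersect each $\Omega_q$ with this event. Along a subsequence, one of the intersections has probability at least $2^{-B}e^{-N}$. Condition the pool on it, and let $\nu$ be the law of a uniformly chosen task. Typicality is preserved under mixtures. By convexity, and by superadditivity of relative entropy against a product measure, $ND(\nu)\le B\log2+N$. ∎

### D.2 Reduction to an Isotropic Channel

Given $w\sim\nu$, let $\xi_t$, for $0\le t\le1$, be $tw$ plus an independent standard Brownian bridge. Thus $\xi_t/\sqrt t\sim\nu O_t$, and $\xi$ is a Brownian motion when $\nu=\gamma$. Put
$$v_t=\frac{\mathbb E[w|\xi_t]-\xi_t}{1-t},\qquad e(t)=\tfrac12\mathbb E|v_t|^2,\qquad F=F_\nu.$$
By Lemma E.1, $v$ is a martingale and $F(t)=\int_0^te$. In particular, $F$ is convex and
$$D(\nu O_t)\le tD(\nu).\tag8$$

**Lemma D.2.** *We have $G(\nu)\le\mathbb EF(\rho)$. Consequently,*
$$\eta D(\nu)-G(\nu)\ge\zeta\max_{t\in[0,1]}\big(tD(\nu)-F(t)\big)\ge0.$$

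*Proof.* Let $0=\rho_0\le\rho_1\le\dots\le\rho_d$ be the transformed eigenvalues of $X^\top X$. The eigenvectors $o_j$ may be taken Haar distributed and independent of the eigenvalues. Given $X$, observing $Y$ is equivalent to observing $(\langle o_j,\xi_{\rho_j}\rangle)_{j\le d}$. This vector is a function of the increments
$$\langle o_j,\xi_{\rho_i}-\xi_{\rho_{i-1}}\rangle,\qquad1\le i\le j\le d,$$
which are independent under $\gamma$.

Apply the chain rule in the order of $i$. By convexity, conditioning on the whole path up to time $\rho_{i-1}$ can only increase the $i$-th term. That term involves $d-i+1$ of the $d$ coordinates of an increment whose full conditional relative entropy is $F(\rho_i)-F(\rho_{i-1})$. Average over permutations of the $o_j$ and apply Lemma E.4. This gives
$$G(\nu)\le\mathbb E\sum_i\frac{d-i+1}d\big(F(\rho_i)-F(\rho_{i-1})\big)=\mathbb EF(\rho).$$

The function $t\mapsto tD(\nu)-F(t)$ is concave and vanishes at $0$ and $1$. Its value at $\rho$ is therefore at least $\rho(1-\rho)$ times its maximum. ∎

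### D.3 The Cost of Recognizing a Task

Since $e$ is nondecreasing, $F(\tau)\le\tau e(\tau)$. This is the logarithmic Sobolev inequality. For spread measures it improves as follows.

**Lemma D.3.** *Let $\nu$ be spread, $0<\tau\le1/2$ and $\tau L\ge\kappa$. With $r=|v_\tau|^2/2$,*
$$F(\tau)\le\tau\,\mathbb Er-\kappa\,\mathbb P(r\ge L)+C\sqrt{\kappa\log d}+C\kappa\sqrt{\frac\kappa{\tau L}}.$$

*Proof.* Put $\kappa'=\kappa-4\sqrt{\kappa\log d}>0$ and
$$u=\frac{v_\tau}{\max\{|v_\tau|,\sqrt{2L}\}},\qquad\alpha=\mathbb E|u|^2\ge\mathbb P(r\ge L).$$
For $0\le\omega\le2\kappa'$, let $V_\omega=\sqrt\omega\,u+\mathsf g'$, where $\mathsf g'\sim\gamma$ is independent of the path.

*Step 1: $V_\omega$ alone is nearly pure noise.* Let $z=\mathbb E[u|V_\omega]$, so that $|z|\le1$. Let
$$\chi=w-\xi_\tau=(1-\tau)w-\sqrt{\tau(1-\tau)}\,\mathsf g,$$
where $\mathsf g\sim\gamma$ is independent of $w$. Since $\mathbb E[\chi|\xi_\tau,\mathsf g']=(1-\tau)v_\tau$,
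$$\mathbb E|z|^2=\mathbb E\langle z,u\rangle=\frac1{1-\tau}\,\mathbb E\frac{\langle z,\chi\rangle}{\max\{|v_\tau|,\sqrt{2L}\}}\le\sqrt{2/L}\ \mathbb E|\langle z,\chi\rangle|.$$

Consider the event $\{|\langle z(V_\omega),\chi\rangle|>6\sqrt\kappa\}$. If $V_\omega$ were replaced by an independent standard Gaussian, this event would have probability at most $3d/N$, because $\nu$ is spread. The log-density of the true joint law relative to that product law is
$$\omega|u|^2/2+\sqrt\omega\,\langle u,\mathsf g'\rangle.$$
With probability at least $1-1/d$, it is at most $\kappa'+2\sqrt{\kappa\log d}\le\kappa-2\log d$. So the event has true probability at most $4/d$.

Since $\mathbb E|\chi|^2\le Cd$, Cauchy–Schwarz gives $\mathbb E|\langle z,\chi\rangle|\le C\sqrt\kappa$. Hence $\mathbb E|z|^2\le C\sqrt{\kappa/L}$. For $V=V_{2\kappa'}$, Lemma E.3 yields
$$K:=D(\mathrm{law}\,V)\le C\kappa\sqrt{\kappa/L}.$$

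*Step 2: $V$ is informative when combined with $\xi_s$.* For $s\le\tau$, let $J(s)$ be the relative entropy of $(V,\xi_s/\sqrt s)$ with respect to $\gamma\otimes\gamma$. The chain rule gives $J(\tau)=F(\tau)+\kappa'\alpha$. Conditionally on $V$, the vector $\xi_s/\sqrt s$ is obtained from $\xi_\tau/\sqrt\tau$ through $O_{s/\tau}$. By (8),
$$J(s)\le K+\frac s\tau\big(F(\tau)+\kappa\big).\tag9$$

Let $\mathcal D=\tau e(\tau)-F(\tau)=\int_0^\tau(e(\tau)-e(t))\,dt$. Monotonicity of $e$ gives
$$s\,(e(\tau)-e(s))\le\mathcal D,\qquad\frac s\tau F(\tau)-F(s)\le\mathcal D.$$
The vector $u$ is the projection of $v_\tau/\sqrt{2L}$ onto the unit ball, and this projection is $1$-Lipschitz. Estimating $u$ by the projection of $v_s/\sqrt{2L}$ gives
$$\mathbb E\big|u-\mathbb E[u|\xi_s]\big|^2\le\frac{e(\tau)-e(s)}L\le\frac{\mathcal D}{sL}.$$
Relative entropy with respect to $\gamma$ is at least half the squared norm of the mean. Applying this to the law of $V$ given $\xi_s$,
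$$J(s)\ge F(s)+\kappa'\,\mathbb E\big|\mathbb E[u|\xi_s]\big|^2\ge F(s)+\kappa'\alpha-\frac{\kappa\mathcal D}{sL}.\tag{10}$$

If $\mathcal D\ge\kappa$, the lemma is immediate. Otherwise (9) and (10) give
$$\mathcal D\ge\kappa'\alpha-K-\frac{\kappa s}\tau-\frac{\kappa^2}{sL}.$$
Take $s=\sqrt{\kappa\tau/L}\le\tau$. ∎

### D.4 The Data Processing Inequality and Its Near-Extremizers

Fix
$$\tau=\frac{\kappa}{\varepsilon^3R_0}\le C\sqrt\varepsilon,\qquad\tau'=\frac\tau{1-\tau}.$$
The definition of $\varepsilon$ and (3) give
$$\tau L=\kappa/\varepsilon^2,\qquad\tau^2R_0^2/d\le\varepsilon\kappa,\qquad d/L^2\le C\varepsilon.\tag{11}$$
Let $\mu$ be the conditional law of $(w-\xi_\tau)/\sqrt{1-\tau}$ given $\xi_\tau$. Define the random quantities
$$A=\mathrm{Ent}(\gamma)-\mathrm{Ent}(\mu),\qquad U=1-e^{-2A/d},\qquad\mathsf m=m(\mu).$$
Let $\mathcal M=\{A>4L\}$. On $\mathcal M$, put $R=A+\frac d2\log(1+\tau'U)$, so that $A\le R\le A/(1-\tau)$. Finally, let
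$$\Pi(x)=\Gamma(\bar R)+\lambda x-\phi(x)\ge0$$
be the gap between $\phi$ and its tangent at $\bar R$.

**Lemma D.4.** *Every spread $\nu$ satisfies*
$$G(\nu)-\lambda D(\nu)\le\Lambda+C\varepsilon\kappa+\frac{R_0}d|m(\nu)|-\frac12\mathbb E[\Pi(R);\mathcal M].$$

*Proof.* By Lemma E.6, $\mathbb P(\rho<\tau)\le e^{-cd}$. Replacing $\rho$ by $\max\{\rho,\tau\}$ increases $F(\rho)$. It changes $\eta$ by at most $e^{-cd}$, and it changes $\phi$ on $[0,\infty)$ by at most $de^{-cd}$. These changes are absorbed by the bounds below, so we assume $\rho\ge\tau$.

*After time $\tau$.* For $t\ge\tau$, write $t'=(t-\tau)/(1-\tau)=t-\tau'(1-t)$, and define $\rho'$ from $\rho$ in the same way. Given $\xi_\tau$, the vector $(\xi_t-\xi_\tau)/\sqrt{t-\tau}$ has law $\mu O_{t'}$. The chain rule and Lemma E.2 give
$$F(t)\le F(\tau)+\mathbb E\big[\phi_{t'}(A)+t'\mathsf m/2\big],\qquad F(1)=F(\tau)+\mathbb E[A+\mathsf m/2].\tag{12}$$
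Also $(w-\xi_\tau)/\sqrt{1-\tau}=\sqrt{1-\tau}\,w-\sqrt\tau\,\mathsf g$. Hence $\mathbb E\mathsf m=(1-\tau)m(\nu)$ and $\mathbb E\mathsf m^2\le Cd$.

*Before time $\tau$.* The mean of $\mu$ is $\sqrt{1-\tau}\,v_\tau$. The maximum entropy bound gives $de^{-2A/d}\le d+\mathsf m-2(1-\tau)r$, that is,
$$\tau r\le\tau'(dU+\mathsf m)/2.$$
On $\mathcal M$ we have $dU/2\ge3L$. If in addition $r<L$ and $\mathsf m\ge-2L$, the right side is at least $2\tau L\ge\tau r+\kappa$. By (11), $\mathbb P(\mathsf m<-2L)\le C\varepsilon$. Lemma D.3 therefore gives
$$F(\tau)\le\mathbb E\big[\tau'(dU+\mathsf m)/2-\kappa\mathbb 1_{\mathcal M}\big]+C\varepsilon\kappa.\tag{13}$$

*Combining the two.* By Lemma D.2, (12) and (13),
$$G(\nu)-\lambda D(\nu)\le\mathbb E\Phi+\tfrac12(\eta-\lambda)m(\nu)+C\varepsilon\kappa,$$
where
$$\Phi=\mathbb E_\rho\phi_{\rho'}(A)-\lambda A+(1-\lambda)\big(\tau'dU/2-\kappa\mathbb 1_{\mathcal M}\big).$$
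It remains to bound $\Phi$ pointwise.

Off $\mathcal M$, use $\phi_t(A)\le tA$ and $dU/2\le A$, which hold for all real $A$. By (3),
$$\Phi\le(1+\tau')(\eta-\lambda)A\le C\varepsilon R_0^2/d\le C\varepsilon(\Lambda+\kappa)\le\Lambda+C\varepsilon\kappa.$$

On $\mathcal M$, direct substitution shows that $\phi_{t'}(A)+\frac d2\log(1+\tau'U)=\phi_t(R)$. Since $x-\log(1+x)\le x^2/2$ for $x\ge0$,
$$\Phi\le\phi(R)-\lambda R-(1-\lambda)\kappa+\frac d4\tau'^2U^2\le\Lambda-\Pi(R)+C\tau^2\frac{\min\{R,d\}^2}d.$$
If $R\le2\bar R$ or $\bar R\ge d$, the last term is at most $C\varepsilon\kappa$ by (11). Otherwise (2) gives $\Pi(R)\ge c\min\{R,d\}^2/d$, so the last term is at most $\Pi(R)/2$. ∎

**Lemma D.5.** *Suppose that $\varepsilon\to0$ and $b=O(b^*)$. Let $\nu$ be typical, with $D(\nu)\le b+1$ and $G(\nu)\ge\Psi(b)-o(\kappa)$. Then*
$$\mathbb E\big|\iota(w)-\bar b\,\mathbb 1_{\mathcal M}\big|=o(\bar b),\qquad\nu(\iota\le9L)\ge1-b/\bar b-o(1).$$

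*Proof.* Here $R_0=\bar R\sim\bar b\asymp\sqrt{d\kappa}$. Lemma D.4 gives $\mathbb E[\Pi(R);\mathcal M]=o(\kappa)$. By (2), $\Pi(R)\ge c\kappa\min\{x^2,|x|\}$, where $x=R/\bar R-1$. Hence
$$\mathbb E\big[|R-\bar R|;\mathcal M\big]=o(\bar R).\tag{14}$$

We next compare $A$ with $\iota$. Put
$$I_1=\int_0^\tau(e(\tau)-e(t))\,dt,\qquad I_2=\int_\tau^1(e(t)-e(\tau))\,dt.$$
By Lemma D.2 and (4),
$$(1-\tau)I_1+\tau I_2=\tau D(\nu)-F(\tau)\le C\kappa.$$
Since $v$ is a martingale,
$$\frac12\int_0^1\mathbb E|v_t-v_\tau|^2dt=I_1+I_2\le C\kappa/\tau=C\varepsilon^3\bar R.$$
The formula for $\iota$ in Lemma E.1, Cauchy–Schwarz and the Itô isometry now give
$$\mathbb E|\iota-r|\le C\varepsilon^{3/2}\bar R+C\sqrt{\bar R}.$$
The variable $D(\mu)-(1-\tau)r=A+\mathsf m/2-(1-\tau)r$ is nonnegative and has mean $I_2$. Both $\mathbb E|\mathsf m|$ and $\sqrt{\bar R}$ are at most $C\sqrt d\le C\varepsilon^{3/2}\bar R$. Altogether,
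$$\mathbb E\Big|\iota-\frac A{1-\tau}\Big|\le C\varepsilon^{3/2}\bar R=o(L).\tag{15}$$

Off $\mathcal M$ we have $-\mathsf m/2\le A\le4L$. So (14) and (15) prove the first claim. Taking expectations gives $\mathbb P(\mathcal M)\le b/\bar b+o(1)$. By (15), $\mathbb P(\mathcal M^c,\ \iota>9L)=o(1)$, which proves the second claim. ∎

### D.5 Tasks with Little Information

By Lemma E.6, there is a constant $\bar\rho<1$ such that all transformed eigenvalues $\rho_j$ are at most $\bar\rho$ with probability $1-e^{-cd}$. Fix $t_1\in(\bar\rho,1)$.

**Lemma D.6.** *Let $\nu$ be typical and $k\gg\log d$. Put $h_0=\frac k2\log(1/t_1)$. For $h\ge h_0$, put $t(h)=t_1/(2h/h_0-1)$. Then $t(h_0)=t_1$ and $h\,t(h)\ge ck$, and every $f:\mathbb R^d\to[0,1]$ satisfies*
$$\int_{\{\iota\le h\}}O_{t(h)}f\,d\nu\le\int f\,d\gamma+d^{-3}.$$

*Proof.* The claims about $t(h)$ are immediate. Let $p=2h/h_0\ge2$. Write $O_{t(h)}f=\pi+\mathsf r$, where $\pi$ is the Hermite expansion up to degree $k$. Since $t(h)(p-1)=t_1$, Lemma E.5 gives $\|\mathsf r\|_{L^p(\gamma)}\le t_1^{k/2}$. By Hölder's inequality,
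$$\int_{\{\iota\le h\}}|\mathsf r|\,d\nu\le e^{h/p}t_1^{k/2}=t_1^{k/4}.$$

Let $\bar\pi$ be $\pi$ clipped to $[0,1]$, so that $|O_{t(h)}f-\bar\pi|\le|\mathsf r|$. Integrating condition 4 of typicality over the level sets of $\pi$ gives $\int\bar\pi\,d\nu\le\int\bar\pi\,d\gamma+N^{-1/5}$. Also $\int\bar\pi\,d\gamma\le\int f\,d\gamma+t_1^{k/2}$. Since $\bar\pi\ge0$, the total error is at most $2t_1^{k/4}+N^{-1/5}\le d^{-3}$. ∎

### D.6 Constructing the Transformer

This subsection uses the notation of Section C.2.

**Lemma D.7 (Storage).** *There is a codebook whose codewords can be computed from their indices, to accuracy $2^{-d}$, by a Boolean circuit of size $\mathrm{poly}(d)$, with the following property. Each task $i\le M$ proposes at most one codeword, independently of the other tasks, and this codeword satisfies (5). All but an expected fraction $O(d^{-4})$ of these tasks have a proposal stored in the table.*

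*Proof.* The number of codewords is $K=M_02^n\ge e^{\bar R}d^{-10}$. Draw $\Theta_0,\Theta_1$ independently and uniformly from the torus $[0,1)^d$. The points $\Theta_0+j\Theta_1\bmod1$, for $j\in[K]$, are uniform and pairwise independent. Apply the Gaussian quantile function to each coordinate and normalize. This gives pairwise independent uniform unit vectors.

A coordinate of a uniform unit vector has density at least $x(1-x^2)^{(d-3)/2}$ on $[0,1]$, for large $d$. So a codeword satisfies (5) for a given task with probability $p\ge e^{-R_1}/d$, and $Kp\ge d^{12}$.

Call a task *covered* if at least $(1-d^{-4})Kp$ codewords satisfy (5). By Chebyshev's inequality, this fails with probability at most $d^{-4}$. Since $K\le e^{2d\log d}$, we can fix $\Theta_0,\Theta_1$ with two properties:

- The uncovered tasks have $\gamma$-measure at most $2d^{-4}$.
- Every coordinate of every torus point is at distance at least $2^{-d^2}$ from $\{0,\frac12,1\}$.

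The codewords are then computable in polynomial time from $\mathrm{poly}(d)$ digits of $\Theta_0$ and $\Theta_1$.

A covered task proposes a uniformly chosen codeword satisfying (5). A given codeword is thus proposed by a given task with probability at most $1/((1-d^{-4})K)$. The load of each bucket is binomial with mean at most $d^8/(1-d^{-4})$. Its expected excess over $d^8$ is $O(d^4)$. Discard the excess, and fill empty rows with zeros. ∎

**Lemma D.8 (Retrieval).** *Draw the pool and a sequence from a given pool task or from a new task. With probability $1-O(d^{-4})$, the task's own row, if it has one, satisfies $\mathrm{corr}(\theta)\ge\varrho_1$, and every other row satisfies $|\mathrm{corr}(\theta)|\le\varrho_3$. On the same event, $|X_0\theta||Y_0|\ge1/d$ for all rows.*

*Proof.* Given $(w,\theta)$, the pairs $(x_t^\top\theta,y_t)$ are independent centered Gaussian pairs with correlation
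$$\varrho_\theta=\frac{\langle\theta,w\rangle}{\sqrt{|w|^2+\sigma^2d}}.$$

For the task's own proposal, (5) and concentration of $|w|$ give $\varrho_\theta\ge\varrho(1-C\sqrt{\log d/d})$. By Bernstein's inequality, the standardized sample second moments are within $C\sqrt{\log d/n_0}\le C\varepsilon^{3/2}\varrho$ of their means. Both statements hold with probability $1-O(d^{-4})$, and they prove the claims for this row.

Every other row holds either another task's proposal or a zero string. This list of at most $2N$ candidate codewords is independent of $w$ and of the sequence. Fix one candidate $\theta$ and write
$$\sqrt d\,X_0\theta=\varrho_\theta\tilde Y+\sqrt{1-\varrho_\theta^2}\,z,$$
where $\tilde Y$ is $Y_0$ standardized and $z$ is an independent standard Gaussian vector. Since $n_0\ge c\kappa$, outside an event of probability $O(N^{-3})$ we have
$$|\varrho_\theta|\le C\sqrt{\kappa/d},\qquad|\tilde Y|\le C\sqrt{n_0},\qquad\min\{|z|,|\tilde Y|\}\ge c\sqrt{n_0}.$$
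These bounds give $|X_0\theta||Y_0|\ge1/d$. They also show that $\mathrm{corr}(\theta)$ is within $C\sqrt{\kappa/d}\le\varepsilon\varrho$ of the cosine of the angle between $z$ and $Y_0$.

The squared cosine has law $\mathrm{Beta}(\frac12,\frac{n_0-1}2)$, which is stochastically smaller than $\mathrm{Beta}(1,\frac{n_0-1}2)$. So it exceeds $\varrho_4^2$ with probability at most
$$(1-\varrho_4^2)^{(n_0-1)/2}\le\frac1{Nd^5}.$$
A union bound over the candidates completes the proof. ∎

**Lemma D.9 (Implementation).** *For either default, some model in $\mathcal T_B$ computes the predictor of Section C.2 to accuracy $d^{-10}$ whenever the event of Lemma D.8 holds, $\|X\|\le C$ and $|Y|\le C\sqrt d$. On all inputs, its outputs satisfy $|\hat y|\le C\sqrt d$ and $\sigma/2\le\hat\sigma\le C$.*

The two norm conditions fail with probability $e^{-cd}$.

*Proof.* Residual MLP layers can simulate a ReLU network on each token by writing to unused coordinates. We use Lemma E.8 throughout, and we gate by token type.

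Each prompt token copies its content to a block of coordinates reserved for its position. One head attends uniformly to the prompt and gives the memory tokens logit $-d^2$. After multiplying by $2t-1$, the last token holds all of $H_t$, padded with zeros. Meanwhile, each memory token computes its codeword $\theta$ and the matrix $\theta\theta^\top$.

The retrieval head gives memory tokens the key $\theta\theta^\top$ and the value $(\theta,1)$. Prompt tokens have zero keys and values. The query is
$$d^6\big(X_0^\top Y_0Y_0^\top X_0-\varrho_2^2|Y_0|^2X_0^\top X_0\big).$$
A row therefore has logit $d^6|X_0\theta|^2|Y_0|^2(\mathrm{corr}(\theta)^2-\varrho_2^2)$. By Lemma D.8, this is at least $d^2$ for the task's own row and at most $-d^2$ for every other row. Up to an exponentially small error, the head returns $(\theta,1)$ if the task is stored and $0$ otherwise.

With $(X,Y)$ now denoting the previous examples, $q_a$ outputs
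$$\hat y=x_t^\top\big(a+(1-u)X^\top\Sigma_u^{-1}(Y-Xa)\big),$$
$$\hat\sigma^2=\sigma^2+(1-u)|x_t|^2-(1-u)^2x_t^\top X^\top\Sigma_u^{-1}Xx_t.$$
The predictor $q^*$ is the case $a=0$, $u=0$. Zero padding does not change these formulas, and $\sigma^2I\preceq\Sigma_u\preceq CI$. The last layers evaluate the formulas and select an output using $t$ and the retrieval flag. They then invert the softplus and clip both outputs. ∎

## E Technical Lemmas

The following results are standard.

**Lemma E.1 (Föllmer, 1985; Lehec, 2013).** *If $D(\nu)<\infty$, the process of Section D.2 is Markov and satisfies $d\xi_t=v_t\,dt+dW_t$ for a Brownian motion $W$. The drift $v$ is a martingale on $[0,1)$, and*
$$F_\nu(t)=\frac12\int_0^t\mathbb E|v_s|^2ds,\qquad\iota(w)=\int_0^1\langle v_s,dW_s\rangle+\frac12\int_0^1|v_s|^2ds.$$

**Lemma E.2 (Entropy power and maximum entropy; Cover and Thomas, 2006).** *Let $D(\mu)<\infty$ and $A=\mathrm{Ent}(\gamma)-\mathrm{Ent}(\mu)$. Then*
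$$D(\mu)=A+\tfrac12m(\mu),\qquad\mathrm{Ent}(\gamma)-\mathrm{Ent}(\mu O_t)\le\phi_t(A),\qquad de^{-2A/d}\le\operatorname{tr}\mathrm{Cov}(\mu).$$

**Lemma E.3 (Guo, Shamai and Verdú, 2005).** *If $u$ is a bounded random vector and $V_\omega=\sqrt\omega\,u+\mathsf g$ with independent $\mathsf g\sim\gamma$, then*
$$D(\mathrm{law}\,V_\omega)=\frac12\int_0^\omega\mathbb E\big|\mathbb E[u|V_s]\big|^2ds.$$

**Lemma E.4 (Han, 1978).** *Let $P$ be a law on $d$ coordinates and $Q$ a product law. For a uniformly random set $S$ of $j$ coordinates, $\mathbb E\,D_{\rm kl}(P_S\|Q_S)\le\frac jdD_{\rm kl}(P\|Q)$.*

**Lemma E.5 (Nelson, 1973; Borell, 1982).** *The operator $O_t$ multiplies Hermite polynomials of degree $j$ by $t^{j/2}$. For $p\ge2$, $\|O_{1/(p-1)}f\|_{L^p(\gamma)}\le\|f\|_{L^2(\gamma)}$. For $0<t<1$ and $f_1,f_2:\mathbb R^d\to[0,1]$,*
$$\int f_1\,O_tf_2\,d\gamma\ge\Big(\int f_1\,d\gamma\int f_2\,d\gamma\Big)^{1/(1-\sqrt t)}.$$

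**Lemma E.6 (Gaussian matrices; Vershynin, 2018).** *For $n\ge d$, all singular values of an $n\times d$ standard Gaussian matrix are within $\sqrt d+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$.*

**Lemma E.7 (VC inequality; Vershynin, 2018).** *Let $\mathcal V$ be a vector space of functions, and let $\hat\gamma$ be the empirical measure of $N$ samples from $\gamma$. Then*
$$\mathbb E\sup_{\pi\in\mathcal V}|\hat\gamma(\pi>0)-\gamma(\pi>0)|\le C\sqrt{\dim\mathcal V/N}.$$

**Lemma E.8 (ReLU arithmetic).** *ReLU networks simulate Boolean circuits exactly with polynomial overhead. They multiply numbers in $[-K,K]$ to accuracy $2^{-n}$ with size $\mathrm{poly}(n,\log K)$ (Yarotsky, 2017). By Neumann series and polynomial approximation, networks of polynomial size therefore compute the following to accuracy $2^{-d}$: inverses of $O(d)$-dimensional symmetric matrices with spectrum in $[c,C]$, and fixed analytic functions on compact intervals.*
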